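# ON RANKING RULES IN THE MANY-ARMED BANDIT PROBLEM

Claude

*Autonomous unpublished manuscript*

We determine all finite bandit models in which, whatever the distributions, an optimal choice can be read off from the order of the posterior probabilities. They are built from Rodman's two models. When the likelihood ratio is skip-free, a larger class is determined and solved explicitly.

**1. Introduction.** Let $H$ be a finite set of hypotheses, one of which is true. An *experiment* is a real vector $v=(v_h)_{h\in H}$, and a *model* is a finite set $U$ of experiments. To each number $c$ occurring in these vectors belongs a distribution $P_c$. If $h$ is true, a trial on $v$ brings the unobserved gain $v_h$ and an independent observation from $P_{v_h}$. Given a prior and a number of trials, we want the largest expected total gain.

The basic examples have $n$ hypotheses and two gains $x>y$. An experiment is then described by its *pool*, the set of hypotheses under which it gains $x$.

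Model (A): The pools are all sets of one hypothesis.

Model (B): The pools are all sets of $n-1$ hypotheses.

Model (C): The pools are all sets of $m$ hypotheses, where $0<m<n$. We write $C(m,n)$ for this model. One may think of a target hidden in one of $n$ cells, and a beam which covers $m$ cells and returns one noisy signal.

Feldman (1962), for $n=2$, and Rodman (1978), for all $n$, proved that in (A) and (B) it is optimal to pool the most probable hypotheses at every trial, whatever the two distributions are. This policy is a *ranking rule*: it consults only the order of the posterior probabilities. Which other models have an optimal rule of this kind?

We answer this for any number of hypotheses, experiments and distributions. The only such models are those composed of blocks of types (A) and (B) (Theorem 1). Even $C(2,4)$ fails. On the other hand, if the logarithm of the likelihood ratio lies on a lattice and descends by single steps, the theorem of Feldman and Rodman extends to every $C(m,n)$, and these are then the only possible blocks (Theorem 2). This case includes symmetric Bernoulli observations.

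The closest earlier results on necessity are Rodman's two counterexamples and the conditions of Kelley (1974) for two Bernoulli arms and two hypotheses. Rodman's second example has four experiments and six hypotheses; $C(2,4)$ is its transpose. The symmetric two-armed case goes back to Bradt, Johnson and Karlin (1956), and its value is studied by Kobzar and Kohn (2022). Myopic policies have also been proved optimal for independent arms of two types (Banks and Sundaram (1992), Katehakis, Ross and Zhao (2026)) and for Feldman's problem with nonlinear utility (Chen, Lin and Zhang (2022)). Search of $m$ cells at a time without false alarms was solved by Song and Teneketzis (2004).

**2. The general model.** We first set up the dynamic programming equation and state the theorems. A state is a vector $s=(s_h)$ of nonnegative weights, not necessarily normalized. Write $s(B)=\sum_{h\in B}s_h$ and $|s|=s(H)$, and let $s_B$ be the restriction of $s$ to $B$. Let $p_c$ be the density of $P_c$ with respect to a common measure $\mu$. The optimal gain $V_k$ in $k$ trials is given by $V_0=0$ and

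$$W_k(s,v)=\sum_h s_hv_h+\int V_{k-1}\big((s_hp_{v_h})_{h\in H}\big)\,d\mu,\qquad V_k(s)=\max_{v\in U}W_k(s,v).\tag{1}$$

Both $V_k$ and $W_k$ are suprema of expected gains of policies. Hence they are positive homogeneous in $s$, and Lipschitz in $s$ with a constant independent of the distributions. They also depend continuously on the distributions in total variation.

A ranking rule assigns an experiment $v^\sigma$ to each ordering $\sigma$ of $H$, and uses it when the weights are nonincreasing along $\sigma$. We call the rule *optimal* if it is optimal for every prior and every finite number of trials. By continuity in $s$, this is equivalent to

$$W_k(s,v^\sigma)=V_k(s)\quad\text{for all }k\ge1\text{ and all }s\text{ nonincreasing along }\sigma.\tag{2}$$

Thus ties may be broken in any way. An optimal rule also minimizes the expected sum of the losses $\max_{u\in U}u_h-v_h$ for every discount factor in $[0,1]$ and for infinitely many trials, by summation by parts and monotone convergence.

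In $C(m,n)$, a *top pool* consists of $m$ hypotheses of largest weight, and the *top rule* always uses a top pool.

We say that $U$ is *composed of blocks* if $H$ can be partitioned into single hypotheses and sets carrying models $C(m,n)$, each with its own $m,n,x,y$, so that the following hold.

(i) For every choice of a pool of size $m$ in each block $C(m,n)$, some experiment of $U$ restricts to these pools and has the largest available gain on each single hypothesis.

(ii) On each block $C(m,n)$, every experiment of $U$ is either a pool of size at most $m$ or a constant not exceeding $(mx+(n-m)y)/n$.

LEMMA 1. *Let $U$ be composed of blocks. Suppose that in each block $C(m,n)$ the top rule is optimal when all nonempty pools of size at most $m$ are allowed. Then $U$ has an optimal ranking rule, which uses a top pool in every such block.*

PROOF. Let $V_k^i$ be the optimal gain in the $i$th block. A constant $c$ as in (ii), which includes the empty pool, cannot improve on it, because for $s$ supported on the block

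$$c|s|+V^i_{k-1}(s)\le V_1^i(s)+V^i_{k-1}(s)\le V^i_k(s).$$

The last inequality is obtained by ignoring the first observation. Suppose that $V_{k-1}=\sum_iV^i_{k-1}$. Then $W_k(s,v)$ in (1) is a sum over the blocks, whose $i$th term is at most $V_k^i$. By (i), a single experiment, determined by the order of the weights, attains all these bounds. The lemma follows by induction.

Call a pair $P\ne Q$, with densities $p,q$, *skip-free* if $P$ and $Q$ are mutually absolutely continuous and, for some $0<\lambda<1$,

$$p/q\in\{\lambda,\,1,\,\lambda^{-1},\,\lambda^{-2},\dots\}\quad\text{almost surely.}$$

THEOREM 1. *A model has a ranking rule which is optimal for every choice of the distributions if and only if it is composed of blocks, with $m=1$ or $m=n-1$ in every block $C(m,n)$.*

THEOREM 2. *Let all gains be $1$ or $0$, and fix a skip-free pair $(P_1,P_0)=(P,Q)$. A model has an optimal ranking rule if and only if it is composed of blocks. In particular, the top rule is optimal in every $C(m,n)$. Its gains are given by* (4) *below, and its expected total loss in infinitely many trials has the finite value* (7).

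REMARK. The theorems do not classify optimal myopic policies which use more than the ranking. Such a policy arises, for instance, if a hypothesis of (A) is split into two identical copies.

**3. Model (C).** Here we prove the sufficiency part of Theorem 2. An increasing affine change of the gains does not affect optimality, so within a block we may always take $x=1$, $y=0$.

Consider the array with entries $s_h\lambda^i$, where $h\in H$ indexes the rows and $0\le i<j$. Let $\Phi_j(s)$ be the sum of its $mj$ largest entries, with $\Phi_0=0$. Fix a pool $B$ of size at most $m$, and define

$$G_j(s)=\Phi_j(s)-s(B)-\Phi_{j-1}(\lambda s_B,s_{B^c}),\qquad j\ge1.$$

Part (a) of the next lemma is a greedy allocation property of the kind used by Song and Teneketzis (2004). Part (b) will account for the observations which favor the pool.

LEMMA 2. (a) *If $B$ is a top pool at $s$, then $G_j(s)=0$.*

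(b) *For every $s$ and $0\le t\le1$, we have $0\le G_j(s_B,ts_{B^c})\le G_j(s)$.*

PROOF. By continuity we may assume the entries positive and distinct. The array defining $\Phi_{j-1}(\lambda s_B,s_{B^c})$ is obtained by deleting the first entry of each row in $B$ and the last entry of each other row. Call it the reduced array. Let $X$ consist of the $mj$ largest entries of the full array, and $Y$ of the $m(j-1)$ largest entries of the reduced array.

(a) The first entry of a row in $B$ is exceeded only by entries of the other $m-1$ rows in $B$, so it belongs to $X$. The last entry of a row outside $B$ is exceeded by all $mj$ entries of the rows in $B$, so it does not belong to $X$. Hence $X$ consists of $Y$ and the first entries of the rows in $B$.

(b) The function $G_j(s_B,ts_{B^c})$ is continuous and piecewise linear in $t$. It vanishes at $t=0$, since $B$ has at most $m$ elements. Apart from finitely many $t$, the entries at $(s_B,ts_{B^c})$ are distinct; form $X$ and $Y$ there. Then $t$ times the derivative equals the sum of the entries of $X$ in rows outside $B$, minus the corresponding sum for $Y$.

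Suppose $X$ contains $d$ deleted entries in rows outside $B$. Then it contains at least $mj-m-d$ entries of the reduced array, and these are the largest ones. So $Y\setminus X$ has at most $d$ entries. Each is smaller than each of the $d$ deleted entries just mentioned, which lie in $X\setminus Y$. The derivative is therefore nonnegative, and (b) follows.

Let $\pi_i=P(p/q=\lambda^{-i})$ for $i\ge-1$, and put $\varphi(z)=\sum_i\pi_iz^i$. Since $P\neq Q$, we have $\pi_{-1}>0$. For independent observations, let $\tau$ be the first time at which the product of the ratios $p/q$ equals $\lambda$. For $0<\beta<1$ put

$$\xi=E_Q\beta^\tau,\qquad \theta=E_P\beta^\tau=\lambda\xi,\qquad \gamma_l=\beta\sum_{i\ge l}\pi_i\theta^{i-l}\quad(l\ge1),$$

$$\alpha_P=\frac{1-\theta}{1-\beta}=\sum_{k\ge0}\beta^kP(\tau>k),\qquad \alpha_Q=\frac{1-\xi}{1-\beta}=\sum_{k\ge0}\beta^kQ(\tau>k).$$

All of these are power series in $\beta$ with nonnegative coefficients, and $\sum_l\gamma_l\le\beta/(1-\theta)$. We need the classical Wiener–Hopf factorization of a skip-free walk in the following form.

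LEMMA 3. *For $0<|z|\le1$,*

$$\alpha_P\big(1-\beta\varphi(z)\big)=\Big[1+\alpha_P\sum_{l\ge1}\gamma_l(1-z^l)\Big](1-\theta/z).\tag{3}$$

PROOF. After a first ratio $\lambda^{-i}$ the product must descend $i+1$ levels, one at a time. Thus $\theta=\beta\sum_i\pi_i\theta^{i+1}$, that is, $\beta\varphi(\theta)=1$. Using $z^i-\theta^i=(1-\theta/z)\sum_{l=1}^iz^l\theta^{i-l}$, we get

$$1-\beta\varphi(z)=\beta\big(\varphi(\theta)-\varphi(z)\big)=(1-\theta/z)\Big[\beta\pi_{-1}/\theta-\sum_l\gamma_lz^l\Big].$$

Setting $z=1$ gives $\beta\pi_{-1}/\theta=1/\alpha_P+\sum_l\gamma_l$, and (3) follows.

We now show that the optimal gains are given by

$$\sum_{k\ge1}\beta^{k-1}V_k(s)=\alpha_P\,\alpha_Q\sum_{j\ge1}\xi^{j-1}\Phi_j(s).\tag{4}$$

Denote the coefficient of $\beta^{k-1}$ on the right by $\tilde V_k(s)$, and put $\tilde V_0=0$. On the positive homogeneous functions $F$ with finite norm $\sup|F(s)|/|s|$, define

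$$RF(s)=F(s_B,\lambda s_{B^c}),\qquad TF(s)=\int F(ps_B,qs_{B^c})\,d\mu.$$

The operator $R$ is invertible and has norm at most one, so it may be substituted for $z$ in (3). By homogeneity,

$$T=\varphi(R),\qquad \theta R^{-1}F(s)=\xi F(\lambda s_B,s_{B^c}).$$

Write $r(s)=s(B)$. The definition of $G_j$ gives

$$(1-\theta R^{-1})\,\alpha_Q\sum_j\xi^{j-1}\Phi_j=\frac r{1-\beta}+\alpha_Q\sum_j\xi^{j-1}G_j.\tag{5}$$

Apply the first factor on the right of (3) to (5). Since $Rr=r$, we obtain

$$\sum_{k\ge1}\beta^{k-1}\big(\tilde V_k-r-T\tilde V_{k-1}\big)=\alpha_Q\sum_{j\ge1}\xi^{j-1}\Big[G_j+\alpha_P\sum_{l\ge1}\gamma_l\,(G_j-R^lG_j)\Big].\tag{6}$$

By Lemma 2(b), every coefficient of $\beta$ on the right is nonnegative. If $B$ is a top pool at $s$, it is also a top pool at $(s_B,\lambda^ls_{B^c})$, so the right side vanishes at $s$ by Lemma 2(a). Therefore $\tilde V_k$ satisfies (1), with all pools of size at most $m$ allowed, and every top pool attains the maximum. This proves (4) and, by Lemma 1, sufficiency in Theorem 2.

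It remains to compute the total loss. Let $\Psi_j(s)=|s|(1-\lambda^j)/(1-\lambda)-\Phi_j(s)$ be the sum of the $(n-m)j$ smallest entries of the array. Each of them is at most $|s|\lambda^{\lfloor mj/n\rfloor}$, so $\sum_j\Psi_j(s)<\infty$. By (4) and $\theta=\lambda\xi$, the losses $J_k(s)=k|s|-V_k(s)$ satisfy

$$(1-\beta)\sum_k\beta^{k-1}J_k(s)=(1-\theta)\,\alpha_Q\sum_j\xi^{j-1}\Psi_j(s).$$

Under $Q$, the variable $\log(p/q)$ has a finite negative mean. Letting $\beta\uparrow1$ and using Wald's identity, we find

$$J_\infty(s)=(1-\lambda)\,E_Q\tau\sum_{j\ge1}\Psi_j(s),\qquad E_Q\tau=\frac{\log(1/\lambda)}{\int q\log(q/p)\,d\mu}.\tag{7}$$

REMARK. For $n=dm$ and the uniform prior, counting entries gives $\sum_j\Psi_j=(d-1)\sum_{l\ge0}(l+\frac12)\lambda^l$. For Bernoulli observations with success probabilities $(1\pm\delta)/2$, the optimal total loss is therefore $(d-1)/(2\delta^2)$.

**4. Models (A) and (B).** Rodman (1978, Theorem 1 and Sections 3–4) proved that the top rule is optimal in $C(1,n)$ and $C(n-1,n)$ for every pair $P,Q$. By Lemma 1, sufficiency in Theorem 1 requires only the following addition.

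LEMMA 4. *In model* (B) *the top rule stays optimal when smaller pools are allowed.*

PROOF. By continuity we may assume that $L=q/p$ is bounded above and away from zero. All expectations below are under $P$. Rodman's theorem says that the loss $J_k(s)=k|s|-V_k(s)$ in (B) satisfies

$$J_k(s)=\min_h\{s_h+EJ_{k-1}(s_1,\dots,Ls_h,\dots,s_n)\},\tag{8}$$

and that the minimum is attained by omitting from the pool a hypothesis of least weight.

We first show that $J_k$ is supermodular. Give each $h$ its own sequence of independent copies of $L$, and let $\Lambda_h(i)$ be the product of the first $i$ of them. Run the rule with these multipliers, breaking ties by the smallest index. Let $N_h$ be the number of omissions of $h$ in $k$ trials. Then

$$J_k(s)=\sum_hs_hg_h(s),\qquad g_h(s)=E\sum_{0\le i<N_h}\Lambda_h(i).$$

Making the same decisions from another prior $s'$ gives $J_k(s')\le\sum_hs'_hg_h(s)$. So $g(s)$ is a supergradient of the concave function $J_k$.

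Attach to the $(i+1)$st omission of $h$ the key $(\max_{l\le i}s_h\Lambda_h(l),\,h,\,i)$. The omissions occur in the lexicographic order of their keys. Indeed, a hypothesis which is being omitted was also preferred to all the others at the moment when its weight attained its running maximum. Increasing $s_a$ raises only the keys of $a$, so it cannot decrease $N_h$ or $g_h$ for $h\ne a$. Integration in $s_h$ shows that $J_k$ has increasing differences, and so is supermodular.

We use the inequality of Lorentz (1953); see also Tchen (1980). It states that $EF(L_1,\dots,L_d)\le EF(L_1,\dots,L_1)$ if $F$ is continuous and supermodular and the $L_i$ are bounded and identically distributed. Hence omitting a nonempty set $D$, and then following the rule, loses

$$s(D)+EJ_{k-1}(Ls_D,s_{D^c})\ \ge\ s(D)+EJ_{k-1}\big((L_hs_h)_{h\in D},s_{D^c}\big),$$

where the $L_h$ are independent copies of $L$. Applying (8) once for each of the $d$ elements of $D$ shows that the right side is at least $J_{k-1+d}(s)\ge J_k(s)$. This proves the lemma.

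**5. The converse.** In this section we prove necessity in both theorems. Let $\sigma\mapsto v^\sigma$ be an optimal ranking rule. The first step is the correspondence of Edmonds (1970) between greedy choice and submodular functions. Put

$$f(S)=\max_{v\in U}v(S),\qquad \rho_h(S)=f(S+h)-f(S)\quad(h\notin S),$$

where $S+h$ means $S\cup\{h\}$. If $S$ is an initial segment of $\sigma$, then (2), with $k=1$ and $s=1_S$, gives $v^\sigma(S)=f(S)$. Thus

$$v_h^\sigma=\rho_h(\text{the set of predecessors of }h\text{ in }\sigma).\tag{9}$$

Taking $\sigma=(S,a,b,\dots)$ in the inequality $f(S+b)\ge v^\sigma(S+b)$, we find

$$\rho_a(S)-\rho_a(S+b)=\rho_b(S)-\rho_b(S+a)\ge0.\tag{10}$$

Call $a$ and $b$ *linked* if this difference is positive for some $S$.

Let $S$ and $I$ be disjoint sets, and fix an order of $S$. Let $U(S,I)$ be the model on $I$ consisting of the restrictions of those $v^\sigma$ for which $\sigma$ begins with $S$. It inherits a ranking rule by placing $I$ immediately after $S$.

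LEMMA 5. *If the given rule is optimal for all distributions, so is the inherited rule in $U(S,I)$.*

PROOF. By mixing each distribution with a little of their average, and using continuity, we may assume that all ratios $p_c/p_{c'}$ are at most some $\Gamma$. Fix $k$ and positive weights on $I$. Give weight zero to the hypotheses outside $S\cup I$. Give each element of $S$ more than $\Gamma^k$ times the weight of every later element of $S$ and of every element of $I$.

For $k$ trials the ranking then begins with $S$, in its fixed order, followed by $I$. So the given rule acts on $I$ as the inherited rule. Any policy in $U(S,I)$ can be carried out in $U$ with orders beginning with $S$, and by (9) it has the same gains as the given rule under the hypotheses in $S$. It therefore cannot gain more on $I$.

LEMMA 6. *Suppose the rule is optimal for all distributions, and the difference* (10) *is positive. Then*

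$$\rho_a(S)=\rho_b(S),\qquad \rho_a(S+b)=\rho_b(S+a)=\rho_b(H\setminus\{b\}).\tag{11}$$

PROOF. Let $\delta$ be the difference, and put $x=\rho_a(S)$, $y=\rho_b(S+a)$. In $U(S,\{a,b\})$ the rule uses the experiments $(x,y)$ and $(x-\delta,y+\delta)$. By Lemma 5 and (2), both are optimal at $s=(1,1)$.

Suppose $x-\delta\ne y$. Then the sets $\{x,y\}$ and $\{x-\delta,y+\delta\}$ are disjoint, and at least one has two elements. Assign mutually singular distributions to these two elements, and a common distribution to the other set. With two trials, beginning with the uninformative experiment yields $2(x+y)$. Beginning with the other reveals the truth and yields at least $2(x+y)+\delta$. This contradiction shows that $x-\delta=y$.

Now let $z=\rho_b(H\setminus\{b\})$, so that $z\le y$. The experiment $(x,z)$ belongs to $U(S,\{a,b\})$, as is seen by placing $a$ just after $S$ and $b$ last. If $z<y$, take $P_x=P_y$ singular to $P_z$. From $s=(1,1)$ the rule learns nothing and gains $k(x+y)$. Beginning with $(x,z)$ we can gain $x+z+2(k-1)x$, which is more for large $k$. Hence $z=y$, and the lemma is proved.

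In the setting of Theorem 2, (11) holds automatically, since all the $\rho_h(S)$ are $0$ or $1$. We can therefore treat the two theorems together.

Take as blocks the connected components of the graph of links. The number $\rho_h(S)$ depends only on the part of $S$ in the block of $h$. So the restriction of $v^\sigma$ to a block depends only on the order of that block, and these orders can be chosen independently. On a block $\{h\}$ the gain is always $f(\{h\})$, the largest available.

By (11), as $S$ grows, $\rho_h(S)$ falls to its minimum the first time it falls at all. It thus has at most two values, and linked hypotheses have the same two values. Hence a block with more than one element has common values $x>y$. On this block $(f(S)-y|S|)/(x-y)$, where $|S|$ is the number of elements, has nonincreasing increments equal to $0$ or $1$. It is therefore the rank function of a matroid $M$. By (9), the pools used by the rule are exactly the bases of $M$. Also $M$ is connected, since no link joins two summands of a direct sum.

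Recall that a matroid is *uniform* if all sets of a given size $m$ are its bases. Let $N$ be the matroid on $\{a,a',b,b'\}$ whose bases are all pairs except $\{b,b'\}$. We include a proof of the following elementary fact.

LEMMA 7. *A connected matroid which is not uniform has $N$ as a minor.*

PROOF. Use induction on the number of elements. Choose an element $b'$. By a theorem of Tutte (Oxley (2011), Theorem 4.3.1), either its deletion or its contraction leaves a connected matroid. Duality preserves connectedness and uniformity, and $N$ is isomorphic to its dual. So we may assume that $M\setminus b'$ is connected. By induction we may also assume it uniform. It has the same rank $m$ as $M$.

Since $M$ is not uniform, it has a circuit $K$ with $2\le|K|\le m$, and necessarily $b'\in K$. Extend $K\setminus\{b'\}$ to a basis $X$ of $M\setminus b'$. Choose $b\in K\setminus\{b'\}$, $a\in X\setminus K$, and $a'\notin X+b'$. The last exists because $M\setminus b'$ is connected and $m\ge2$. After contracting $X\setminus\{a,b\}$, any two of $a,a',b$ form a basis. Moreover $b'$ is parallel to $b$, since $K$ is the only circuit in $X+b'$. This is the required minor.

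We now finish the proofs. Take weights supported on one block, with gains normalized to $1$ and $0$. Let $(P,Q)$ be the pair of Theorem 2, or any skip-free pair in the case of Theorem 1.

Suppose $M$ is not uniform. By Lemma 7, contracting some set $S$ and restricting to $I=\{a,a',b,b'\}$ gives $N$. Let $s$ equal $1/\lambda$ on $S$, $1$ on $I$, and $0$ elsewhere. The orders $(S,a,a',b,b',\dots)$ and $(S,a,b,a',b',\dots)$ give pools which agree on $S$ and meet $I$ in $\{a,a'\}$ and $\{a,b\}$ respectively. By (2), they have the same $W_1$ and the same $W_2$ at $s$.

Compare their integrands in (1) for $k=2$. Where $p\ge q$, both equal $pV_1(s)$. Where $p=\lambda q$, the set $S$ still ranks first and contributes equally to both. The set $I$ contributes $(1+\lambda)q$ after the first pool, but $2q$ after the second, through the pair $\{a',b'\}$. Since $Q(p=\lambda q)>0$, this is a contradiction.

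Thus $M$ is uniform, and its rank satisfies $0<m<n$ because it is connected. This gives (i). Every experiment $w$ has sum at most $mx+(n-m)y$ over the block, by the definition of $f$. For gains $0$ and $1$ this gives (ii), and Theorem 2 is proved.

For Theorem 1, the same bound gives (ii) unless $w$ takes some value $c\notin\{x,y\}$ exactly on a nonempty proper subset $S$ of the block $H_i$. In that case let $P_c$ be singular to one distribution shared by all other gains. From $s=1_{H_i}$ the rule learns nothing and gains $f(H_i)$ per trial. After one trial on $w$ we can gain $f(S)+f(H_i\setminus S)$ per trial. This is strictly more, because

$$\min(m,|S|)+\min(m,n-|S|)>m.$$

So the rule fails for large $k$, and (ii) must hold.

Finally, suppose $2\le m\le n-2$ in some block. Let $S$ consist of $m-2$ of its elements and $I$ of four others. Then $U(S,I)$ contains $C(2,4)$, and its inherited rule is the top rule. Lemma 5 contradicts Example 1 below. Hence $m=1$ or $m=n-1$, and Theorem 1 is proved.

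**6. Examples.** Both examples come from observations which usually carry little information. Let $Z$ take finitely many values, with $EZ<0$. Consider the following *linear game*. The state is $t\in\mathbb R^n$. A pool $B$ of size $m$ gains $t(B)$ and moves the state to $t+Z1_B$, with an independent copy of $Z$ at each trial.

LEMMA 8. *For small $\eta>0$ there is a pair $(P_\eta,Q_\eta)$ whose likelihood ratio takes only the values of $e^{\eta Z}$ and the value $2$, with the following property. If the top rule, with some way of breaking ties, is not optimal for $k$ trials of the linear game, then* (2) *fails in $C(m,n)$, within $k$ trials, for all sufficiently small $\eta$.*

PROOF. Put $\kappa=(1-Ee^{\eta Z})/(2-Ee^{\eta Z})$, which is positive and $O(\eta)$. Under $Q_\eta$, observe a special symbol with probability $\kappa$, and a copy of $Z$ otherwise. Define $P_\eta$ by the ratios $2$ and $e^{\eta Z}$ in these two cases. The choice of $\kappa$ makes it a probability.

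Let $w_k(t,B)$ be the analogue of $W_k$ in the linear game, and put $s_h=e^{\eta t_h}$. We claim that

$$W_k(s,B)=c_k(\eta)+\eta\,w_k(t,B)+O(\eta^2),\tag{12}$$

where $c_k(\eta)$ depends on neither $t$ nor $B$. Indeed, (1) reads

$$W_k(s,B)=s(B)+(1-\kappa)EV_{k-1}(e^{\eta Z}s_B,s_{B^c})+\kappa V_{k-1}(2s_B,s_{B^c}).$$

The first term is $m+\eta t(B)+O(\eta^2)$. By the Lipschitz property, the last is $\kappa V_{k-1}(1_H+1_B)+O(\eta^2)$, and its main part is independent of $B$ by symmetry. Induction handles the middle term. By (12), a top pool which fails to maximize some $w_j(t,\cdot)$ also fails to maximize $W_j(s,\cdot)$ for small $\eta$.

EXAMPLE 1. *The top rule can fail in $C(2,4)$ within four trials.* The mean of the coordinates of $t$ moves independently of the policy, so we subtract it at each trial. Put

$$D=(t_1+t_2,\ t_1+t_3,\ t_1+t_4).$$

The six pools correspond to the signed unit vectors $e=\pm e_1,\pm e_2,\pm e_3$. The pool $e$ gains $\langle D,e\rangle$ and moves $D$ to $D+Ze$. Thus the top rule gains the largest $|D_i|$ and replaces this absolute value by $\big||D_i|+Z\big|$.

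Let $Z=1$ with probability $\varepsilon$, and otherwise let $Z$ be $-10$ or $-11$ with equal probabilities. Start at $D=(1,1,1)$, use the pool $\delta e_1$, where $\delta=\pm1$, and then follow the top rule for three more trials. For $\delta=1$ this is the top rule throughout.

Only the first three steps $Z_1,Z_2,Z_3$ affect the gains. Write $X_i=-Z_i$, $[u]=\max(|u|,1)$ and $g=[X_1-X_2-\delta]$. The cases in which at most one step equals $1$ are as follows. The last two columns are conditional expectations of the total gain.

| Step equal to $1$ | The four gains | $\delta=1$ | $\delta=-1$ |
|---|---|---|---|
| none | $\delta,\ X_1-\delta,\ g,\ X_3-g$ | $21$ | $21$ |
| first, $\delta=1$ | $1,\ 2,\ X_2-2,\ [X_2-X_3-2]$ | $13.5$ | |
| first, $\delta=-1$ | $-1,\ 1,\ X_2-1,\ [X_2-X_3-1]$ | | $10.75$ |
| second | $\delta,\ X_1-\delta,\ X_1-\delta+1,\ [X_1-X_3-\delta+1]$ | $22$ | $25$ |
| third | $\delta,\ X_1-\delta,\ g,\ g+1$ | $14$ | $14$ |

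The remaining cases have probability $O(\varepsilon^2)$. So $\delta=-1$ gains more than $\delta=1$ by $\varepsilon/4+O(\varepsilon^2)$. Fix $\varepsilon$ small and apply Lemma 8. The initial state is $t=(\frac32,-\frac12,-\frac12,-\frac12)$, so the better policy begins by leaving out the most probable hypothesis.

EXAMPLE 2. *Theorem 2 becomes false if the ratio $\lambda^2$ is also permitted.* Take $m=2$, $n=5$, and let $Z$ be $-1$ or $-2$ with equal probabilities. Start from $t_1>\dots>t_5$ with $t_1-t_5<1$. The top rule uses $\{1,2\}$ and then $\{3,4\}$. Its third pool is $\{1,5\}$ if $Z_1\ge Z_2$, and $\{3,5\}$ otherwise.

Use instead $\{1,3\}$, then $\{2,4\}$, and then $\{1,5\}$ or $\{2,5\}$ in the same two cases. The expected gain increases by $(t_2-t_3)/4$. Apply Lemma 8 with $\eta=(\log2)/l$ for a large integer $l$. With $\lambda=e^{-\eta}$, the likelihood ratio takes only the values $\lambda^2$, $\lambda$ and $\lambda^{-l}$.

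All the distributions needed for necessity in Theorem 1 can be taken finitely supported, and each failure is a strict inequality at a finite horizon. Moving a small mass to a distant point gives $P_c$ the mean $c$ without destroying that inequality. Theorem 1 therefore also holds when the observations themselves are the gains.

## REFERENCES

[1] BANKS, J. S. and SUNDARAM, R. K. (1992). A class of bandit problems yielding myopic optimal strategies. *J. Appl. Probab.* **29** 625–632.

[2] BRADT, R. N., JOHNSON, S. M. and KARLIN, S. (1956). On sequential designs for maximizing the sum of $n$ observations. *Ann. Math. Statist.* **27** 1060–1074.

[3] CHEN, Z., LIN, Y. and ZHANG, J. (2022). A confirmation of a conjecture on the Feldman's two-armed bandit problem. arXiv:2206.00821.

[4] EDMONDS, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications* 69–87. Gordon and Breach, New York.

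[5] FELDMAN, D. (1962). Contributions to the "two-armed bandit" problem. *Ann. Math. Statist.* **33** 847–856.

[6] KATEHAKIS, M. N., ROSS, S. M. and ZHAO, T. (2026). Finding a population having the better distribution: theory and sequential search. arXiv:2612.41060.

[7] KELLEY, T. A. (1974). A note on the Bernoulli two-armed bandit problem. *Ann. Statist.* **2** 1056–1062.

[8] KOBZAR, V. A. and KOHN, R. V. (2022). A PDE-based analysis of the symmetric two-armed Bernoulli bandit. arXiv:2202.05767.

[9] LORENTZ, G. G. (1953). An inequality for rearrangements. *Amer. Math. Monthly* **60** 176–179.

[10] OXLEY, J. (2011). *Matroid Theory*, 2nd ed. Oxford Univ. Press.

[11] RODMAN, L. (1978). On the many-armed bandit problem. *Ann. Probab.* **6** 491–498.

[12] SONG, N.-O. and TENEKETZIS, D. (2004). Discrete search with multiple sensors. *Math. Methods Oper. Res.* **60** 1–13.

[13] TCHEN, A. H. (1980). Inequalities for distributions with given marginals. *Ann. Probab.* **8** 814–827.
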